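\documentclass[11pt]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\ii}{\mathrm i}
\newcommand{\Risk}{\mathfrak R}
\newcommand{\tX}{\widetilde X}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\proofstep}[1]{\par\smallskip\noindent\textit{#1}\enspace}

\begin{document}
\title{Linear Functional Estimation for Proportionally High-Dimensional Generalized Linear Models with Unknown Designs}
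\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider logistic, probit and Poisson regression with $p=\gamma n$ covariates, a coefficient vector of bounded norm, and no sparsity. The design may follow any unknown sub-Gaussian law whose second-moment matrix has spectrum in $[1/\kappa,1]$. We give a polynomial-time estimator of a linear functional with mean squared error $O(\kappa n^{-c/(\sqrt\kappa\log(2+\gamma))})$. For fixed $\kappa,\gamma\ge2$, this exponent is optimal up to a factor independent of $\kappa$ and $\gamma$. For fixed $\kappa,\gamma>1$, we find the exact minimax exponent for Gaussian designs, and for all designs satisfying a thin-shell condition in the limit of small neighborhoods of a known coefficient vector. Both equal Lu's exponent for the linear model. That exponent is not universal: for probit regression with $\gamma\ge2$, the minimax risk is $n^{-\Theta(1/\log\gamma)}$ even when the second-moment matrix is known to be the identity. For logistic and probit regression with fixed $\kappa$, consistent estimation is possible exactly when $p\le n^{1+o(1)}$. The method also gives polynomial rates for strongly monotone analytic estimating equations with bounded directional second moments, and for average treatment effects with a logistic propensity score and bounded outcomes.
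\end{abstract}

\section{Introduction}

A regression study often reports one number, such as a log odds ratio or a log rate ratio, after adjusting for a long list of controls. We ask how well that number can be estimated when the controls outnumber the observations and all of them may matter. The data are $n$ independent copies of $(X,Y)$ from a logistic, probit or Poisson model with $\E(Y\mid X)=g(X^\top\beta)$. The target is $\beta_v=v^\top\beta$ for a known unit vector $v\in\R^p$. The ratio $\gamma=p/n$ may exceed one, the vector $\beta$ may be dense, and the law of $X$ is unknown.

In the linear model, $\beta=\Sigma^{-1}\E(XY)$ with $\Sigma=\E XX^\top$, so the design enters through one matrix. A nonlinear link introduces weights that depend on $X_i^\top\beta$, and these indices cannot be estimated consistently when $p\asymp n$. For a Gaussian design, Stein's identity reduces the effect of the weights to a scalar. For a general design, moments of $X$ of every order enter the relation between $\beta$ and $\E(XY)$.

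Most proportional theory for these models therefore starts from a Gaussian design. \citet{SC19} and \citet{ZSC22} describe the logistic maximum likelihood estimator in the range where it exists, which excludes $p\ge n$. \citet{Bel25} treats penalized estimators. \citet{CLM24} use moments to obtain the root-$n$ rate when $\Sigma$ is known and consistency when it is unknown. They also cover designs with independent components when the coefficients are delocalized. Treatment effects and missing data are studied under Gaussian designs by \citet{CW23} and \citet{JMSS25}.

For general designs, the available methods need an accurate initial estimate. Debiased Lasso methods obtain it from sparsity \citep{vdG14}. The jackknife for $Z$-estimators needs $n\gg p^{3/2}$ \citep{Lin24}. Higher-order bias correction for functionals of smoothness $s$ leaves an error of order $(p/n)^{s/2}$ \citep{KZ21}; see \citet{Kol24} for covariance functionals and further references. This error does not vanish when $p\asymp n$.

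Our starting point is the work of \citet{Lu26}. For the linear model with independent-component designs, and with $\Sigma$ of condition number at most $\kappa$, Lu proves that the minimax mean squared error is of order $n^{-\alpha(\kappa,\gamma)}$ for fixed $\kappa,\gamma>1$. The exponent is a harmonic measure. The estimator continues the ridge path analytically, using local laws for sample covariance matrices. Earlier polynomial approximations to $\Sigma^{-1}$ appear in \citet{KV18} and \citet{CLM24}, and related $U$-statistics in \citet{Rob08}.

We show that polynomial rates require neither linearity nor independent components. Let $\mathcal P$ be the family with $\|\beta\|\le B$ and any sub-Gaussian design satisfying $\kappa^{-1}I\preceq\Sigma\preceq I$, and write $\Risk$ for the minimax mean squared error. For each of the three models and fixed $\kappa,\gamma\ge2$, we prove
\begin{equation}\label{eq:intro}
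 n^{-\alpha(\kappa,\gamma)-o(1)}\le\Risk(\mathcal P)\le C\kappa\,n^{-c\,\alpha(\kappa,\gamma)},
\end{equation}
where $c,C$ depend only on $B$ and the sub-Gaussian constant. For fixed $\kappa,\gamma>1$, the exponent is exactly $\alpha(\kappa,\gamma)$ over Gaussian designs. It is also the limiting exponent over all thin-shell designs when $\beta$ is confined to a small neighborhood of a known vector.

Nonlinearity has a cost of its own. In probit regression with $\Sigma=I$ known and $\gamma\ge2$, the minimax risk is $n^{-\Theta(1/\log\gamma)}$. Hence the root-$n$ rate of the Gaussian theory fails for large $\gamma$, and the constant $c$ in the upper bound cannot always be one when $\kappa$ is close to one. For logistic and probit regression with fixed $\kappa$, consistency holds exactly when $p\le n^{1+o(1)}$. We do not determine the exact exponent over the whole family $\mathcal P$.

Our \emph{path estimator} expands a regularization path at infinite penalty. It estimates each Taylor coefficient without bias and continues the series to zero penalty. The coefficients are $U$-statistics of order $\log n$. We bound their variance by adding complex Gaussian noise to the population estimating equation and applying a fixed-point argument. This step combines the decomposition of \citet{Hoe48} with the isometry of \citet{Bar61}; the link between symmetric statistics and Gaussian chaos is classical \citep{DM83}. The continuation step uses a change of variable from the interpolation method of \citet{Bar16}.

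\medskip\noindent\textbf{Paper organization.}
Section~\ref{sec:setup} defines the models. Section~\ref{sec:est} constructs the estimator and states the upper bounds. Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:app} treats general estimating equations and treatment effects. All proofs are in the Appendix.

\medskip\noindent\textbf{Notation.}
The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. For a map $h$ on $\C^p$, put $\|h\|_r=\sup_{\|\theta\|\le r}\|h(\theta)\|$. We write $Qf$ for the action of a measure or linear functional $Q$ on $f$, and $(J)_s=J(J-1)\cdots(J-s+1)$. Constants $c,C$ may change between lines.

\section{Problem Setup}\label{sec:setup}

Given $X$, the response is Bernoulli with mean $g(X^\top\beta)$ in the logistic and probit models, and Poisson with that mean in the third model. Fix $\tau\ge3$ and $B>0$, and let $\tX=\Sigma^{-1/2}X$. The family $\mathcal P=\mathcal P(p,\kappa)$ consists of the laws of $O=(X,Y)$ with
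\begin{equation}\label{eq:model}
 \kappa^{-1}I\preceq\Sigma\preceq I,\qquad
 \sup_{u\in\R^p,\ \|u\|=1}\E\exp\{(u^\top\tX)^2/\tau^2\}\le2,\qquad
 \|\beta\|\le B.
\end{equation}
The design need not be centered or continuous, and its coordinates may be dependent. The link and the constants $\tau,B,\kappa$ are known.

Let $\mathcal G\subset\mathcal P$ be the subfamily with $X\sim N(0,\Sigma)$. For a known $\beta_0$ with $\|\beta_0\|\le B/2$, let $\mathcal P_b(\beta_0)\subset\mathcal P$ be the subfamily with $\|\beta-\beta_0\|\le b$ and
\begin{equation}\label{eq:shell}
 \Var(\|\tX\|^2)\le p^{3/2}.
\end{equation}
This thin-shell condition holds for large $p$ when, for example, $\tX$ has independent coordinates. For any family $\mathcal F$, set
\[
 \Risk(\mathcal F)=\inf_{\widetilde\beta_v}\sup_{P\in\mathcal F}\E_P(\widetilde\beta_v-\beta_v)^2.
\]
In finite-sample statements $\gamma=p/n$. When $\gamma$ is called fixed, we mean that $p/n\to\gamma$.

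\subsection{Entire Scores}

For each model we use a score $\rho(y,t)$ that is entire in $t$ and satisfies $\E[\rho(Y,X^\top\beta)\mid X]=0$. Define its slope by $w(X^\top\beta,t)=-\partial_t\E[\rho(Y,t)\mid X]$.
\[
\begin{array}{l|ccc}
 & g(t)&\rho(y,t)&w(\eta,t)\\ \hline
\text{logistic}&(1+e^{-t})^{-1}&ye^{-t/2}-(1-y)e^{t/2}&\cosh\frac{\eta-t}2\big/\bigl(2\cosh\frac\eta2\bigr)\\
\text{probit}&\Phi(t)&y-\Phi(t)&\Phi'(t)\\
\text{Poisson}&e^t&y-e^t&e^t
\end{array}
\]
The logistic score comes from the exponential loss \citep{FHT00}. Unlike the likelihood score, it has no poles. In all three cases $w$ is positive and continuous, $\E Y^8\le C$, and $|\rho(y,t)|\le2(1+|y|)\exp(|t|+|\im t|^2)$.

Put $r_0=1/(4\tau)$. H\"older's inequality with four equal exponents gives, for complex $u$ and $\vartheta$,
\begin{equation}\label{eq:score}
 \E|u^\top\tX\,\rho(Y,\tX^\top\vartheta)|^2\le C(\tau,B,R)
 \quad\text{if }\|u\|\le1,\ \|\vartheta\|\le R,\ \|\im\vartheta\|\le r_0.
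\end{equation}
For real $u,\vartheta$ in the same balls, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:tail}
 \E\bigl[(u^\top\tX)^2\mathbf 1\{|\tX^\top\vartheta|>t\}\bigr]\le C\tau^2e^{-t^2/(2\tau^2R^2)}.
\end{equation}

\subsection{The Exponent}

For $\kappa,\gamma>1$, let $\alpha(\kappa,\gamma)$ be the harmonic measure at zero of the outer circle in the domain $\{|z-1|<\sqrt\gamma\}\setminus[\kappa^{-1},1]$. With $\varepsilon=(1-\kappa^{-1})^2/\gamma$ and $\mathbf K(x)=\int_0^{\pi/2}(1-x\sin^2t)^{-1/2}dt$, \citet[Appendix~H]{Lu26} shows that
\[
 \alpha(\kappa,\gamma)=\frac{2}{\sqrt\kappa\,\mathbf K(1-\varepsilon)}
 \int_0^1\frac{dt}{\sqrt{(1-t^2/\kappa)(1-\varepsilon-t^2/\kappa)}}.
\]
This function is continuous and tends to one as $\kappa\downarrow1$. For $\kappa,\gamma\ge2$, the integral lies in $[1,2\sqrt2]$ and $\mathbf K(1-\varepsilon)\asymp\log\gamma$. Therefore, with absolute constants,
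\begin{equation}\label{eq:order}
 \alpha(\kappa,\gamma)\asymp\frac1{\sqrt\kappa\log\gamma}\qquad(\kappa,\gamma\ge2).
\end{equation}

\section{The Path Estimator}\label{sec:est}

The construction uses an estimating function $\psi(o,\theta)\in\C^p$, a target function $\phi(o,\theta)\in\C$, and a real symmetric $p\times p$ matrix $a(o)$. Our default choice is
\begin{equation}\label{eq:default}
 \psi(o,\theta)=x\,\rho(y,x^\top\theta),\qquad\phi(o,\theta)=v^\top\theta,\qquad a(o)=xx^\top.
\end{equation}

\begin{assumption}\label{ass}
The maps $\psi(o,\cdot)$ and $\phi(o,\cdot)$ are entire and are real on $\R^p$. There are $\sigma\ge1$ and $r>0$ such that $u^\top\psi(O,\theta)$, $\phi(O,\theta)$ and $u^\top a(O)u'$ have $L^2(P)$ norm at most $\sigma$ for all complex vectors with $\|u\|,\|u'\|\le1$ and $\|\theta\|\le2r$.
\end{assumption}

Let $q$ be a real polynomial of degree at most $D-1$, which serves as a preconditioner. For a linear functional $Q$, acting termwise on Taylor series in $\theta$, define formal power series in $z$ by
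\begin{equation}\label{eq:path}
 T_Q(\theta)=\theta+q(Qa)\,Q\psi(\theta),\qquad
 \theta_Q(z)=zT_Q(\theta_Q(z)),\qquad
 Q\phi(\theta_Q(z))=\sum_{k\ge0}\chi_k(Q)z^k.
\end{equation}
When $q=1$, the curve $\theta_P(z)$ is the population ridge path with penalty $(1-z)/z$. It runs from $0$ to $\beta$ as $z$ runs from $0$ to $1$. By induction, the $k$th coefficient of $\theta_Q$ is a polynomial of degree at most $kD$ in finitely many moments $Qf$. Thus $\chi_k$ is a polynomial of degree at most $kD+1$.

Split the sample into $J$ blocks of size $\lfloor n/J\rfloor$, with empirical measures $\PP_1,\ldots,\PP_J$. A polynomial of degree $m\le J$ can be written as $h(Q)=\sum_{s\le m}h_s(Q,\ldots,Q)$ with $h_s$ symmetric and $s$-linear. An unbiased estimator of $h(P)$ is
\begin{equation}\label{eq:U}
 U_J(h)=\sum_{s=0}^m\frac1{(J)_s}\sum_{j_1,\ldots,j_s\text{ distinct}}h_s(\PP_{j_1},\ldots,\PP_{j_s}).
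\end{equation}
For an integer $K\ge1$ and weights $c_k\in[0,1]$, the path estimator is
\begin{equation}\label{eq:est}
 \widehat\chi=U_J\Bigl(\sum_{k=0}^Kc_k\chi_k\Bigr),\qquad m=KD+1.
\end{equation}

\subsection{Bias--Variance Trade-Off}

Let $(e_l)$ be a real orthonormal basis of the mean-zero subspace of $L^2(P)$, and let $(\xi_l)$ be independent standard complex Gaussians. Define $Wf=\sum_l\xi_lP(fe_l)$, so that $\E|Wf|^2\le P|f|^2$. The noise $W$ is used only in the analysis.

\begin{theorem}\label{thm:generic}
Suppose that Assumption~\ref{ass} holds and $2m\le J\le\sqrt n$. For $\chi\in\R$ and $\varsigma\in(0,1]$, define
\[
 \mathsf B=\Bigl|\sum_{k=0}^Kc_k\chi_k(P)-\chi\Bigr|^2,\qquad
 \mathsf V=\frac1{\varsigma^2}\Bigl\{\E\sup_{\|E\|\le\varsigma}\bigl(1+\|q(Pa+n^{-1/2}Wa+E)\|\bigr)^{4K}\Bigr\}^{1/2},
\]
where $E$ ranges over complex matrices. Then, with $C=C(\sigma,r)$,
\[
 \E(\widehat\chi-\chi)^2\le\mathsf B+\{C(2+\gamma)\}^{K+1}e^{m^2/J}\,\frac{\mathsf V}n.
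\]
\end{theorem}

The variance grows only geometrically in $K$, although $\chi_K$ involves moment tensors of growing order. This permits $K\asymp\log n$, and a geometric decrease of the bias then gives a polynomial rate.

For the first such rate, take $D=\lceil\sqrt\kappa\rceil$ and define $q$ from the Chebyshev polynomial $\mathsf T_D$ by
\begin{equation}\label{eq:cheb}
 1-\lambda q(\lambda)=\mathsf T_D\Bigl(\frac{\kappa+1-2\kappa\lambda}{\kappa-1}\Bigr)\Big/\mathsf T_D\Bigl(\frac{\kappa+1}{\kappa-1}\Bigr),
\end{equation}
with $q=1$ if $\kappa=1$. For a constant $L>0$, use the weights
\begin{equation}\label{eq:weights}
 c_k=\sum_{j=0}^K[\zeta^j]\,\Upsilon(\zeta)^k,\qquad
 \Upsilon(\zeta)=-L^{-1}\log\{1-(1-e^{-L})\zeta\},
\end{equation}
where $[\zeta^j]$ extracts a Taylor coefficient. They lie in $[0,1]$ because $\Upsilon$ has nonnegative coefficients and $\Upsilon(1)=1$.

\begin{theorem}\label{thm:global}
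In each of the three models, there are $c,C>0$ depending only on $\tau,B$ such that, for all $n,p\ge1$ and $\kappa\ge1$,
\[
 \Risk(\mathcal P)\le C\kappa\,n^{-c/(\sqrt\kappa\log(2+\gamma))}.
\]
The bound is attained by \eqref{eq:est} with \eqref{eq:default}, \eqref{eq:cheb}, \eqref{eq:weights} and $J=O(\log n)$, or by the zero estimator when the bound is trivial.
\end{theorem}

Replacing the Chebyshev polynomial by Lu's filter gives the exact exponent in two settings.

\begin{theorem}\label{thm:sharp}
Fix $\kappa,\gamma>1$ and $\eta>0$. In each of the three models, there is $b>0$ such that, for all large $n$ and all $\|\beta_0\|\le B/2$,
\[
 \Risk(\mathcal P_b(\beta_0))\le n^{-\alpha(\kappa,\gamma)+\eta}
 \qquad\text{and}\qquad
 \Risk(\mathcal G)\le n^{-\alpha(\kappa,\gamma)+\eta}.
\]
\end{theorem}

\begin{remark}
The radius $b$ does not shrink with $n$. Thus an independent pilot estimate with a small constant error can play the role of $\beta_0$. The exponent involves the condition number of $\Sigma$, even when the Fisher information is much worse conditioned. The reason is that we divide the score by its slope at $\beta_0$, which makes the Jacobian close to $-\Sigma$.
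\end{remark}

\subsection{Computation}

The sum in \eqref{eq:U} need not be enumerated. Work in the commutative algebra generated by $\epsilon_1,\ldots,\epsilon_J$ with $\epsilon_j^2=0$. Run the recursion \eqref{eq:path} to order $K$ with $Q=\sum_j\epsilon_j\PP_j$. Then replace each monomial of degree $s$ in the $\epsilon_j$ by $1/(J)_s$. The result is exactly \eqref{eq:est}.

A product in this algebra costs $3^J$ operations. The recursion uses only inner products with the $X_i$, linear combinations of the $X_i$, and scalar power series. The total cost is therefore $np\,3^Jm^{O(1)}$ arithmetic operations, which is polynomial for $J=O(\log n)$. This is a form of color coding \citep{AYZ95}, as used for statistics by \citet{HS17}.

\section{Information-Theoretic Lower Bounds}\label{sec:lower}

The first lower bound comes from the unknown covariance. We obtain it by transferring Lu's construction to the three nonlinear models.

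\begin{theorem}\label{thm:lower}
Fix $\kappa,\gamma>1$ and $b>0$, and let $\|\beta_0\|\le B/2$. In each of the three models,
\[
 \Risk\bigl(\mathcal G\cap\mathcal P_b(\beta_0)\bigr)\ge n^{-\alpha(\kappa,\gamma)-o(1)}.
\]
\end{theorem}

This matches both parts of Theorem~\ref{thm:sharp}. Together with Theorem~\ref{thm:global} and \eqref{eq:order}, it gives \eqref{eq:intro}. The second lower bound comes from the higher moments of the design and holds when $\Sigma=I$.

\begin{theorem}\label{thm:identity}
Let $\mathcal I$ be the subfamily of $\mathcal P(p,1)$ satisfying \eqref{eq:shell}.
\begin{enumerate}
\item[(i)] In the probit model, there are $c,C>0$ depending only on $B$ such that $\Risk(\mathcal I)\ge c\,n^{-C/\log\gamma}$ for all large $n$ and all $p\ge2n$.
\item[(ii)] In the logistic and probit models, for each $\eta>0$ there is $c>0$ such that $\Risk(\mathcal I)\ge c$ for all large $n$ and all $p\ge n^{1+\eta}$.
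\end{enumerate}
\end{theorem}

Theorem~\ref{thm:global} and part (ii) give the consistency threshold.

\begin{corollary}
Fix $\kappa\ge1$. In the logistic and probit models, $\Risk(\mathcal P)\to0$ if and only if $\limsup_n\log p/\log n\le1$.
\end{corollary}

\begin{remark}
Part (i) separates general designs from Gaussian ones. Choose $\gamma$ with $C/\log\gamma<1/2$, and then $\kappa>1$ with $\alpha(\kappa,\gamma)>3/4$. For probit regression and large $n$, the risk over $\mathcal G$ is at most $n^{-3/4}$, while the risk over thin-shell designs is at least $n^{-1/2}$. In particular, the restriction to small $b$ in Theorem~\ref{thm:sharp} cannot be removed. We do not know whether part (i) holds for the logistic link.
\end{remark}

\section{Applications}\label{sec:app}

\subsection{General Estimating Equations}

The regression structure is not needed for a polynomial rate. In the next result the observations take values in any standard Borel space, and the Jacobian need not be symmetric.

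\begin{theorem}\label{thm:Z}
Let $\psi(o,\cdot):\C^p\to\C^p$ be entire and real on $\R^p$. Put $F=P\psi$, and let $\mathbb B$ be the real ball of radius $2B$. Suppose that, for known $\sigma,r,\ell,B>0$,
\begin{enumerate}
\item[(i)] $\E|u^\top\psi(O,\theta)|^2\le\sigma^2$ for all complex unit $u$ and all $\theta\in\C^p$ within distance $2r$ of $\mathbb B$;
\item[(ii)] $-u^\top\nabla F(\theta)u\ge\ell$ for all real unit $u$ and all $\theta\in\mathbb B$;
\item[(iii)] $F(\beta)=0$ for a real $\beta$ with $\|\beta\|\le B$.
\end{enumerate}
Then $v^\top\beta$ can be estimated with mean squared error at most $Cn^{-c/\log(2+\gamma)}$, where $c,C$ depend only on $\sigma,r,\ell,B$.
\end{theorem}

Probit regression with $\Sigma=I$ satisfies these conditions. By Theorem~\ref{thm:identity}(i), the order $1/\log\gamma$ of the exponent cannot be improved in general.

\subsection{Treatment Effects}

Let $Y\in\{0,1\}$ now be a treatment indicator. Suppose that $(X,Y)$ follows a logistic model in $\mathcal P$. The potential outcomes $Z(0),Z(1)\in[-1,1]$ are independent of $Y$ given $X$, and we observe $Z=Z(Y)$. The outcome regressions are otherwise arbitrary.

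\begin{theorem}\label{thm:ate}
The effect $\E\{Z(1)-Z(0)\}$ can be estimated with mean squared error at most $Cn^{-c/(\sqrt\kappa\log(2+\gamma))}$, where $c,C$ depend only on $\tau,B$.
\end{theorem}

Thus, for bounded $\kappa$, a correct propensity model alone gives a polynomial rate at every fixed ratio $p/n$.

\appendix
\section{Proofs of Upper Bounds}

\subsection{The Generic Bound}

\begin{lemma}[Size of the Gaussian field]\label{lem:field}
Under Assumption~\ref{ass}, for $s\ge2$, each of $\|W\psi\|_r$, $\|W\phi\|_r$ and $\|Wa\|$ has $L^s$ norm at most $C\sigma\sqrt{p+s}$.
\end{lemma}

\begin{proof}
Let $\psi_d$ be the homogeneous part of $\psi$ of degree $d$ in $\theta$. Cauchy's formula and Minkowski's inequality give
\[
 \|u^\top\psi_d(O,\theta)\|_{L^2}\le\sigma2^{-d}\qquad(\|u\|\le1,\ \|\theta\|\le r).
\]
Put $M_d=\|W\psi_d\|_r$. For $d\ge1$, homogeneity bounds $W\psi_d$ by $eM_d$ on the ball of radius $r(1+1/d)$. Hence it is $(edM_d/r)$-Lipschitz on the ball of radius $r$.

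Take a $1/4$-net for $u$ and an $r/\{4e(d+1)\}$-net for $\theta$. There are at most $\{C(d+1)\}^{4p}$ pairs, and $M_d$ is at most twice the maximum of $|u^\top W\psi_d(\theta)|$ over them. The Gaussian maximal inequality gives
\[
 \|M_d\|_{L^s}\le C\sigma2^{-d}\sqrt{p\log(d+2)+s}.
\]
Summing over $d$ proves the first bound. The same argument applies to $\phi$ and to the map $\theta\mapsto a(o)\theta$.
\end{proof}

\begin{lemma}[Coefficients of a fixed point]\label{lem:fixed}
Let $T$ be holomorphic with $\|T\|_r\le Ar$. For $|z|\le1/(4A)$, the equation $\theta=zT(\theta)$ has a unique solution in the ball of radius $r/2$. This solution is holomorphic in $z$, and its $k$th Taylor coefficient has norm at most $r(4A)^k$.
\end{lemma}

\begin{proof}
By Cauchy's estimate, $\|\nabla T\|\le2A$ on the ball of radius $r/2$. Thus $zT$ maps that ball into itself and is a $1/2$-contraction. Its iterates from zero are holomorphic in $z$ and converge uniformly. Cauchy's estimate in $z$ bounds the coefficients.
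\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Put $h=\sum_kc_k\chi_k$. Since $\E\widehat\chi=h(P)$, the squared bias is $\mathsf B$.

\proofstep{Reduction to complex Gaussian noise.}
The polynomial $h$ involves the moments of finitely many functions in $L^2(P)$. The law of $W$ does not depend on the basis, so let $e_1,\ldots,e_N$ span the centered versions of these functions. Define $H(\zeta)=h(P+\sum_{l\le N}\zeta_le_lP)$ on $\C^N$. On the functions in question, $\PP_j$ agrees almost surely with $P+\sum_lZ_{jl}e_lP$, where $Z_{jl}=\PP_je_l$. The vectors $Z_j$ are independent and centered, with covariance $I/n_0$ and $n_0=\lfloor n/J\rfloor$.

A symmetric function that is affine in each of $J$ arguments is determined by its values on the diagonal. Therefore
\[
 \widehat\chi-H(0)=\sum_{s=1}^m\frac1{(J)_s}\sum_{j_1<\cdots<j_s}\nabla^sH(0)[Z_{j_1},\ldots,Z_{j_s}].
\]
The summands are orthogonal. Since $2m\le J\le\sqrt n$, we have $(J)_sn_0^s\ge n^se^{-s^2/J-2sJ/n}\ge n^se^{-m^2/J-1}$. Thus
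\[
 \Var\widehat\chi=\sum_{s=1}^m\frac{\|\nabla^sH(0)\|_F^2}{s!\,(J)_s\,n_0^s}
 \le\frac{e^{m^2/J+1}}n\sum_{s=1}^m\frac{\|\nabla^sH(0)\|_F^2}{(s-1)!\,n^{s-1}}.
\]
The monomials $\xi^{\mathbf j}$ are orthogonal, with $\E|\xi^{\mathbf j}|^2=\mathbf j!$. Expanding each coordinate of $\nabla H$ in these monomials identifies the last sum, and gives
\begin{equation}\label{eq:barg}
 \Var\widehat\chi\le\frac{e^{m^2/J+1}}n\,\E\|\nabla H(\xi/\sqrt n)\|^2.
\end{equation}

\proofstep{Bound on the perturbed path.}
By Cauchy's estimate,
\[
 \|\nabla H(\xi/\sqrt n)\|\le\frac\sigma\varsigma\sup_Q|h(Q)|,
\]
where $Q=P+n^{-1/2}W+fP$ and $f$ ranges over complex functions with $\|f\|_{L^2}\le\varsigma/\sigma$. Define
\[
 G=2\sigma+n^{-1/2}(\|W\psi\|_r+\|W\phi\|_r),\qquad
 \mathsf A=1+\sup_{\|E\|\le\varsigma}\|q(Pa+n^{-1/2}Wa+E)\|.
\]
For each such $Q$, the Cauchy--Schwarz inequality gives $\|P(fa)\|\le\varsigma$ and $\|Q\psi\|_r,\|Q\phi\|_r\le G$. Hence $\|T_Q\|_r\le C\mathsf AGr$. By Lemma~\ref{lem:fixed}, the function $Q\phi(\theta_Q(z))$ is holomorphic and bounded by $G$ for $|z|\le1/(C\mathsf AG)$. It follows that
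\[
 |\chi_k(Q)|\le G(C\mathsf AG)^k,\qquad |h(Q)|\le(CG)^{K+1}\mathsf A^K.
\]
Finally, $4K+4\le4m\le n$, so Lemma~\ref{lem:field} gives $(\E G^{4K+4})^{1/2}\le\{C(2+\gamma)\}^{K+1}$. Insert these bounds in \eqref{eq:barg} and apply the Cauchy--Schwarz inequality.
\end{proof}

\subsection{The Rate over All Designs}

\begin{lemma}[Analyticity of the path]\label{lem:path}
Let $\mathbb B$ be the real ball of radius $2B$, and let $\mathcal N$ be its open $r$-neighborhood in $\C^p$. Let $F:\mathcal N\to\C^p$ be holomorphic, real on real vectors, and bounded by $\sigma$. Suppose that $-u^\top\nabla F\,u\ge\ell\|u\|^2$ on $\mathbb B$ for real $u$, and that $F(\vartheta^*)=0$ for a real $\vartheta^*$ with $\|\vartheta^*\|\le B$. Let $M$ be real symmetric with spectrum in $[1/2,3/2]$.

Then there is $\delta_0=\delta_0(\sigma,r,\ell,B)>0$ such that the power series solution of $(1-z)\vartheta=zMF(\vartheta)$ extends holomorphically to the $\delta_0$-neighborhood of $[0,1]$. The extension takes values in $\mathcal N$ and equals $\vartheta^*$ at $z=1$.
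\end{lemma}

\begin{proof}
Put $H(z,\vartheta)=(1-z)M^{-1}\vartheta-zF(\vartheta)$. For $z\in[0,1]$, this map is strongly monotone on $\mathbb B$ with constant $\ell'=\min(2/3,\ell)$. So it has at most one zero there, and its Jacobian has an inverse of norm at most $1/\ell'$. At $z=1$ the zero is $\vartheta^*$. For $z<1$, a zero satisfies
\[
 (1-z)\langle M^{-1}\vartheta,\vartheta-\vartheta^*\rangle=z\langle F(\vartheta),\vartheta-\vartheta^*\rangle\le0,
\]
which implies $\|\vartheta\|\le\sqrt3B$.

Let $(z_0,\vartheta_0)\in[0,1]\times\mathbb B$ be a zero. Cauchy's estimates bound the first two derivatives of $F$ within distance $r/2$ of $\mathbb B$. Hence there are $r_1\le\min(r/2,B/4)$ and $\delta_0>0$, depending only on $\sigma,r,\ell,B$, such that
\[
 \vartheta\mapsto\vartheta-\{\nabla_\vartheta H(z_0,\vartheta_0)\}^{-1}H(z,\vartheta)
\]
is a contraction of the complex ball $\|\vartheta-\vartheta_0\|\le r_1$ into itself whenever $|z-z_0|\le\delta_0$. Its fixed point is holomorphic in $z$. For real $z$, the fixed point is real and lies in $\mathbb B$, since $\sqrt3+1/4<2$.

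Starting from $(0,0)$, we thus obtain a zero for every $z_0\in[0,1]$, together with a holomorphic extension to the disk of radius $\delta_0$ about $z_0$. These extensions agree on $[0,1]$ by uniqueness, and hence on the overlaps of their disks.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
All constants here depend only on $\tau,B$. By \eqref{eq:score} and $\Sigma\preceq I$, the choice \eqref{eq:default} satisfies Assumption~\ref{ass} with $r=r_0/2$.

\proofstep{Bias term.}
The denominator in \eqref{eq:cheb} is at least $e^{2D/\sqrt\kappa}/2>2$. Hence $M=\Sigma q(\Sigma)$ has spectrum in $[1/2,3/2]$. In the variable $\vartheta=\Sigma^{1/2}\theta$, the path equation is
\[
 (1-z)\vartheta=zMF(\vartheta),\qquad F(\vartheta)=\E[\tX\rho(Y,\tX^\top\vartheta)].
\]
The map $F$ vanishes at $\vartheta^*=\Sigma^{1/2}\beta$. By \eqref{eq:score}, it is holomorphic and bounded on the $r_0$-neighborhood of $\mathbb B$. For a large constant $t$, any real unit $u$ and any $\vartheta\in\mathbb B$, the bound \eqref{eq:tail} gives
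\[
 -u^\top\nabla F(\vartheta)u=\E\bigl[(u^\top\tX)^2w(\tX^\top\vartheta^*,\tX^\top\vartheta)\bigr]\ge\tfrac12\min_{[-t,t]^2}w>0.
\]
Lemma~\ref{lem:path} now shows that $\chi(z)=v^\top\Sigma^{-1/2}\vartheta(z)$ is holomorphic and bounded by $C\sqrt\kappa$ within distance $\delta_0$ of $[0,1]$, with $\chi(1)=\beta_v$.

Set $L=2/\delta_0$ and $R=(1-e^{-L}/2)/(1-e^{-L})>1$. For $|\zeta|\le R$,
\[
 -\frac{\log2}L\le\re\Upsilon(\zeta)\le1+\frac{\log2}L,\qquad|\im\Upsilon(\zeta)|\le\frac\pi{2L}.
\]
So $\chi\circ\Upsilon$ is holomorphic and bounded by $C\sqrt\kappa$ on this disk. By \eqref{eq:weights}, the sum $\sum_kc_k\chi_k(P)$ is its Taylor polynomial of degree $K$, evaluated at one. Therefore $\mathsf B\le C\kappa R^{-2K}$.

\proofstep{Variance term.}
The polynomial $\lambda q(\lambda)$ has degree at most $D$ and is bounded by two on $[0,1]$. The absolute values of its coefficients thus sum to at most $C^D$, and $1+\|q(N)\|\le C^D(1+\|N\|)^D$ for every matrix $N$. Take $\varsigma=1$ and $J=2m$. If $J\le\sqrt n$, Lemma~\ref{lem:field} gives $\mathsf V\le\{C(2+\gamma)\}^{KD}$. Theorem~\ref{thm:generic} yields, for some $C_1\ge2$,
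\[
 \E(\widehat\chi-\beta_v)^2\le C\kappa R^{-2K}+n^{-1}\{C_1(2+\gamma)\}^{3KD}.
\]
Choose $K=\lfloor\log n/(6D\log\{C_1(2+\gamma)\})\rfloor$. The second term is then at most $n^{-1/2}$, and the first has the claimed form. The condition $J\le\sqrt n$ holds once $n$ exceeds an absolute constant. If it fails, or if $K=0$, the claimed bound is at least $B^2$ for large enough $C$, and the zero estimator suffices.
\end{proof}

\subsection{The Exact Exponent}

We use two known results. The first is Lu's filter.

\begin{proposition}[{\citealp[Section~3.1 and Appendix~H]{Lu26}}]\label{prop:filter}
Let $\kappa',R>1$ and $\alpha'=\alpha(\kappa',R^2)$. There is $h>0$ such that, for each integer $j\ge1$, some function $f_j$ is holomorphic near $\{|z-1|\le R\}$, is real on the real axis, and satisfies
\[
 f_j(0)=1,\qquad\sup_{[1/\kappa',1]}|f_j|\le2e^{-jh\alpha'},\qquad\sup_{|z-1|\le R}|f_j|\le2e^{jh(1-\alpha')}.
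\]
\end{proposition}

\begin{proposition}[{\citealp[Theorem~2.1]{BBH23}}]\label{prop:free}
Let $H_0,H_1,\ldots,H_N$ be Hermitian $d\times d$ matrices. Let $g_l$ be independent standard real Gaussians and $s_l$ free standard semicircular elements. Put $\mathsf s^2=\|\sum_{l\ge1}H_l^2\|$ and $\mathsf v^2=\sup_{\|M\|_F\le1}\sum_{l\ge1}|\tr H_lM|^2$. With probability at least $1-e^{-t^2}$, every eigenvalue of $H_0+\sum_lg_lH_l$ lies within
$C\{\sqrt{\mathsf{sv}}(\log d)^{3/4}+\mathsf vt\}$
of the spectrum of $H_0\otimes1+\sum_lH_l\otimes s_l$.
\end{proposition}

Fix $\delta\in(0,1/3)$ and put $R_\delta=\sqrt\gamma(1+3\delta)$. Constants $C_\delta$ may depend on $\delta,\kappa,\gamma,\tau,B$.

\begin{lemma}[Resolvent bound]\label{lem:res}
Suppose that \eqref{eq:model} and \eqref{eq:shell} hold. Let $a(o)=\omega(x)xx^\top$ with $0\le\omega\le1$, and suppose that $S=Pa\succeq(1-\delta)\Sigma$. For large $n$, with probability at least $1-\exp(-n^{1/9})$,
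\[
 \|(S+n^{-1/2}Wa-\mu)^{-1}\|\le C_\delta\qquad\text{for all }|\mu-1|\ge R_\delta.
\]
\end{lemma}

\begin{proof}
Write $n^{-1/2}\Sigma^{-1/2}(Wa)\Sigma^{-1/2}=\sum_l\xi_lA_l$, with $A_l=n^{-1/2}\E[\omega\tX\tX^\top e_l]$. Choose the basis so that finitely many $A_l$ are nonzero and they are orthogonal in the Frobenius inner product. Bessel's inequality, \eqref{eq:model} and \eqref{eq:shell} give, for unit $u,u'$,
\[
 \sum_l|u^*A_lu'|^2\le\frac Cn,\qquad
 \Bigl\|\sum_lA_l^2\Bigr\|\le\frac1n\bigl\|\E\|\tX\|^2\tX\tX^\top\bigr\|\le\frac{p+Cp^{3/4}}n=\gamma+o(1).
\]
The numbers $\|A_l\|_F^2$ are the eigenvalues of the covariance operator of $n^{-1/2}\omega\tX\tX^\top$. With $\tX'$ an independent copy of $\tX$, this gives
\[
 \sum_l\|A_l\|_F^4\le n^{-2}\E\langle\tX,\tX'\rangle^4\le C.
\]

\proofstep{Removing the large terms.}
The set $\mathcal L=\{l:\|A_l\|_F^2>n^{-1/4}\}$ has at most $C\sqrt n$ elements. With probability at least $1-e^{-\sqrt n}$,
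\[
 \Bigl\|\sum_{l\in\mathcal L}\xi_lA_l\Bigr\|\le Cn^{-1/2}\Bigl(\sum_{l\in\mathcal L}|\xi_l|^2\Bigr)^{1/2}\le Cn^{-1/4}.
\]
All sums below are over $l\notin\mathcal L$.

\proofstep{The free model.}
Fix $\mu$ and put $G=\Sigma^{1/2}(S-\mu)^{-1}\Sigma^{1/2}$. For $\lambda\in[0,1]$ we have $|\lambda-\mu|\ge R_\delta-1+\lambda\ge R_\delta\lambda$. Hence
\[
 \|G\|\le\frac1{(1-\delta)R_\delta}\le\frac1{\sqrt\gamma(1+\delta)}.
\]
On the full Fock space, the free analogues $(s_l+\ii s_l')/\sqrt2$ of the $\xi_l$ equal $\mathsf l_l+\mathsf m_l^*$, where all the $\mathsf l_l,\mathsf m_l$ are isometries with mutually orthogonal ranges. Put $\mathsf L=\sum_lA_l\otimes\mathsf l_l$ and $\mathsf M=\sum_lA_l\otimes\mathsf m_l$. Then $\|\mathsf L\|^2=\|\mathsf M\|^2\le\gamma+o(1)$ and $\mathsf M^*G\mathsf L=0$. Consequently,
\[
 G^{-1}+\mathsf L+\mathsf M^*=(I+\mathsf M^*G)\,G^{-1}\,(I+G\mathsf L).
\]
Both outer factors are invertible by a Neumann series. The operator on the left therefore has an inverse of norm at most $C_\delta$.

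\proofstep{Comparison.}
Let $N=G^{-1}+\sum_l\xi_lA_l$, and apply Proposition~\ref{prop:free} to $\bigl(\begin{smallmatrix}0&N\\N^*&0\end{smallmatrix}\bigr)$. Its coefficient matrices are Frobenius-orthogonal with squared norms $\|A_l\|_F^2$. Thus $\mathsf v\le n^{-1/8}$ and $\mathsf s\le C$. Taking $t=n^{1/16}$ gives $\|N^{-1}\|\le C_\delta$ with probability at least $1-\exp(-n^{1/8})$. Restoring the terms in $\mathcal L$ and the factors $\Sigma^{1/2}$ proves the bound at this $\mu$.

The least singular value of $S+n^{-1/2}Wa-\mu$ is $1$-Lipschitz in $\mu$. Also, $\|n^{-1/2}Wa\|\le C$ with probability at least $1-e^{-n}$, by Lemma~\ref{lem:field} with $s=n$. This covers large $|\mu|$, and a net of bounded size covers the rest.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Put $\alpha'=\alpha(\kappa/(1-\delta),R_\delta^2)$. Approximate the functions in Proposition~\ref{prop:filter} by Taylor polynomials at $z=1$, and normalize at zero. For arbitrarily small $\epsilon>0$, this gives a real polynomial $f$ with
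\[
 f(0)=1,\qquad\sup_{[(1-\delta)/\kappa,1]}|f|\le\epsilon,\qquad\sup_{|z-1|\le R_\delta}|f|\le C_\delta\epsilon^{1-1/\alpha'}.
\]
Let $q(\lambda)=(1-f(\lambda))/\lambda$ and $D=\deg f$. We fix $\delta$, then $\epsilon$, and then let $n\to\infty$. The constants $C_\delta$ do not depend on $\epsilon$. Use
\[
 c_k=1,\qquad K=\Bigl\lfloor\frac{\alpha'\log n}{2\log(1/\epsilon)}\Bigr\rfloor,\qquad J=2m(D+1).
\]
Then $m^2/J\le K$ and $J=O(\log n)$.

\proofstep{The local estimating equation.}
By \eqref{eq:tail}, we can choose $t=t(\delta)$ so that $\omega(x)=\mathbf 1\{|x^\top\beta_0|\le t\}$ satisfies the hypothesis of Lemma~\ref{lem:res}. Take $a=\omega xx^\top$, $\phi=v^\top\theta$ and
\[
 \psi(o,\theta)=\frac{\omega(x)}{w(x^\top\beta_0,x^\top\beta_0)}\,x\,\rho\bigl(y,x^\top(\beta_0+\theta)\bigr).
\]
Assumption~\ref{ass} holds with $\sigma=C_\delta$ and $r=r_0/2$. The estimator of $\beta_v$ is $v^\top\beta_0+\widehat\chi$.

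\proofstep{Bias term.}
Set $b=\epsilon^2$, $\Delta=\beta-\beta_0$ and $F=P\psi$, so that $F(\Delta)=0$. In each model,
\[
 |w(s+s',s+s')-w(s,s)|\le C_\delta|s'|e^{|s'|}\qquad(|s|\le t).
\]
Hence $\|\nabla F(\Delta)+S\|\le C_\delta\|\Delta\|$. Cauchy's estimate bounds the second derivative of $F$ on the ball of radius $r$. For $\epsilon\le r$ and complex $\|\theta\|\le\epsilon$, it follows that $\|F(\theta)-S(\Delta-\theta)\|\le C_\delta\epsilon^2$. Since $\|q(S)\|\le3\kappa$,
\[
 \|T_P(\theta)\|\le\|\Delta+f(S)(\theta-\Delta)\|+C_\delta\epsilon^2\le C_\delta\epsilon^2.
\]
Apply Lemma~\ref{lem:fixed} on the ball of radius $\epsilon$, with $A=C_\delta\epsilon$. For small $\epsilon$, the path is defined at $z=1$ and equals $\Delta$ there by uniqueness. Summing the tail of its Taylor series gives $\mathsf B\le(C_\delta\epsilon)^{2K}$.

\proofstep{Variance term.}
Choose $\varsigma>0$, independent of $\epsilon$, so small that perturbations of norm $\varsigma$ at most double the bound in Lemma~\ref{lem:res}. On the event of that lemma, Cauchy's formula on $|\mu-1|=R_\delta$ gives
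\[
 \sup_{\|E\|\le\varsigma}\|q(S+n^{-1/2}Wa+E)\|\le C_\delta\epsilon^{1-1/\alpha'}.
\]
By Lemma~\ref{lem:field}, the moment of order $8K$ of the left side is at most $C_{\delta,\epsilon}^K=n^{O(1)}$. So the complementary event contributes $o(1)$ to $\mathsf V$, by the Cauchy--Schwarz inequality. Theorem~\ref{thm:generic} now bounds the mean squared error by
\begin{equation}\label{eq:sharp}
 (C_\delta\epsilon)^{2K}\bigl(1+\epsilon^{-2K/\alpha'}/n\bigr)\le C_{\delta,\epsilon}\,n^{-\alpha'\{1-\log C_\delta/\log(1/\epsilon)\}}.
\end{equation}
Choosing $\delta$ small and then $\epsilon$ small proves the bound for $\mathcal P_b(\beta_0)$.

\proofstep{Gaussian designs.}
Let $\nu=\E XY$, and take $a=xx^\top$ and $\psi=x(y-x^\top\theta)$. The first $K$ coefficients of $\theta_P$ sum to $(I-f(\Sigma)^K)\Sigma^{-1}\nu$. The variance argument is unchanged. Thus the targets $\phi=v^\top\theta$ and $\phi=yx^\top\theta$ give estimators of $v^\top\Sigma^{-1}\nu$ and $\nu^\top\Sigma^{-1}\nu$ that satisfy \eqref{eq:sharp}.

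As in \citet{CLM24}, these two numbers determine $\beta_v$. Put $s=\beta^\top\Sigma\beta\in[0,B^2]$ and $c(s)=\E g'(\sqrt s\,\xi)$, where $\xi\sim N(0,1)$. Stein's identity gives $\nu=c(s)\Sigma\beta$. Hence
\[
 v^\top\Sigma^{-1}\nu=c(s)\beta_v,\qquad\nu^\top\Sigma^{-1}\nu=sc(s)^2.
\]
On $[0,B^2]$, the function $c$ is positive and continuously differentiable, and $\{sc(s)^2\}'=c(s)\E[\xi^2g'(\sqrt s\,\xi)]>0$. So $\beta_v$ is a Lipschitz function of the two numbers on a compact rectangle containing their possible values. Project the two estimates onto this rectangle and apply that function.
\end{proof}

\section{Proofs of Lower Bounds}

We use Le Cam's bound in the following form. If $\beta_v$ is constant under each of two priors, the two values differ by $d$, and the mixture laws are at total variation distance $t$, then the minimax risk is at least $d^2(1-t)/8$. By a rotation, we take $v$ to be the first coordinate vector.

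\subsection{Unknown Covariance}

The following statement collects the properties of Lu's auxiliary experiment that we need.

\begin{proposition}[{\citealp[Appendices~B.2 and~G]{Lu26}}]\label{prop:lu}
Fix $\kappa',\gamma>1$, and put $s_0=(1+1/\kappa')/4$. There are $c,C>0$ such that the following holds for each small fixed $\epsilon>0$ and all large $n$. There are a random matrix $V$ with $p-1$ rows, a covariance matrix $\Sigma_-(V)$, deterministic vectors $\vartheta_0,\vartheta_1$ with disjoint supports, and numbers $\varpi_0,\varpi_1$ with these properties.
\begin{enumerate}
\item[(a)] With probability $1-o(1)$, $I/\kappa'\preceq\Sigma_-(V)\preceq I$ and $\|V\vartheta_j\|^2\le C\epsilon$ for $j=0,1$.
\item[(b)] $|\varpi_j-s_0|\le C\epsilon$ and $|\varpi_0-\varpi_1|\ge c\epsilon\,n^{-\alpha(\kappa',p/n)/2}$.
\item[(c)] Given $V$, let $\mathsf X$ have $n$ independent $N(0,\Sigma_-(V))$ rows. Then the columns of $V$ are independent given $\mathsf X$.
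\item[(d)] Let $\mathsf Y_j=\mathsf XV\vartheta_j+\varepsilon_j$, with independent $\varepsilon_j\sim N(0,\varpi_jI_n)$. The laws of $(\mathsf X,\mathsf Y_0)$ and $(\mathsf X,\mathsf Y_1)$ are within $1/4$ in total variation.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The noise variance in Proposition~\ref{prop:lu} differs between the hypotheses. We first make it equal, and then simulate the discrete responses.

\proofstep{A common noise variance.}
Fix $\kappa'\in(1,\kappa)$. By (c) and the disjoint supports, $\mathsf Y_0$ and $\mathsf Y_1$ are independent given $\mathsf X$. By (d), exchanging them changes the joint law by at most $1/2$ in total variation. Take the design matrix $(\mathsf Y_0+\mathsf Y_1,\mathsf X)$, and take the response $\pm(\mathsf Y_0-\mathsf Y_1)$ under the two hypotheses.

Given $V$, both are Gaussian linear models. Their first coefficients and their common noise variance are
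\[
 \pm\frac{\varpi_0-\varpi_1}{\varpi_0+\varpi_1}\qquad\text{and}\qquad\frac{4\varpi_0\varpi_1}{\varpi_0+\varpi_1}.
\]
Condition $V$ on the event in (a), which costs $o(1)$ in total variation. The coefficient vectors are then bounded, and the design covariance is within $C\sqrt\epsilon$ of $\operatorname{diag}(2s_0,\Sigma_-(V))$. For small $\epsilon$, multiplying the design by a constant puts its spectrum in $[1/\kappa,1]$.

Let $L=\exp\{(\log n)^{2/3}\}$. Rescale the response so that the noise standard deviation is $\sigma_n=L^{-2}$, and add $X_i^\top\beta_0$. We obtain observations $U_i=X_i^\top\beta+\sigma_n\xi_i$ with standard normal $\xi_i$. Here $\|\beta-\beta_0\|=O(\sigma_n)$, and the two values of $\beta_v$ differ by at least $n^{-\alpha(\kappa',\gamma)/2-o(1)}$.

\proofstep{Simulating the responses.}
For the probit model, draw $Y_i$ with success probability $\Phi(U_i/\sqrt{1-\sigma_n^2})$. This gives exactly the required law.

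For the other two models, we add imaginary noise as in \citet{Ste89}. Let $\pi(y\mid t)$ be the probability mass function at index $t$, continued analytically to
\[
 \mathcal Q=\{t:|\re t|\le\tfrac12\log L,\ |\im t|\le1/(2L)\}.
\]
For $t\in\mathcal Q$ and large $n$,
\[
 \sum_y\pi(y\mid t)=1,\qquad\re\pi(y\mid t)\ge0\ \text{ for }y\le L,\qquad\sum_{y>L}|\pi(y\mid t)|\le n^{-3}.
\]
In the logistic model this follows from $\re e^{\pm t}>0$. In the Poisson model, $|\arg\pi(y\mid t)|\le(y+\sqrt L)/(2L)\le1$ for $y\le L$, and $|\pi(y\mid t)|\le L^{y/2}/y!$ for all $y$.

Draw an independent standard normal $\xi_i'$, and put $t_i=U_i+\ii\sigma_n\xi_i'$. If $t_i\in\mathcal Q$, draw $Y_i\le L$ with probabilities proportional to $\re\pi(y\mid t_i)$. Otherwise set $Y_i=0$. Outside an event of probability $O(n^{-3})$, we have $|X_i^\top\beta|\le\frac14\log L$ and $|t_i-X_i^\top\beta|\le1/(2L)$. Given these inequalities and $(X_i,\beta)$, the point $t_i$ lies in $\mathcal Q$ and has a rotation-invariant law about $X_i^\top\beta$. The mean value property shows that the law of $Y_i$ is then within $O(n^{-3})$ of $\pi(\cdot\mid X_i^\top\beta)$.

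The simulation is the same under both hypotheses. The two mixtures of generalized linear models are therefore within $1/2+o(1)$ in total variation. For large $n$ they are supported in $\mathcal G\cap\mathcal P_b(\beta_0)$. Le Cam's bound gives risk at least $n^{-\alpha(\kappa',\gamma)-o(1)}$. Let $\kappa'\uparrow\kappa$.
\end{proof}

\subsection{Identity Covariance}

We hide a non-Gaussian marginal in a random direction, as in \citet{DKS17}. The marginal is chosen to cancel the effect of a change in $\beta_v$ on all moments of low order. Let $\xi\sim N(0,1)$, $b=B/2$ and $g_\epsilon(t)=g(bt+\epsilon)$. For $m\ge1$, define
\[
 \lambda_m=\inf\bigl\{\E|A_0(\xi)+A_1(\xi)g_\epsilon(\xi)|:\ |\epsilon|\le1,\ \deg A_0,\deg A_1\le m,\ \E|A_1(\xi)|=1\bigr\},
\]
where $A_0,A_1$ are real polynomials.

\begin{lemma}\label{lem:approx}
For the logistic and probit links, $0<\lambda_m\le1$. For the probit link, $\lambda_m\ge e^{-Cm}$ with $C=C(B)$.
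\end{lemma}

\begin{proof}
Taking $A_0=0$ gives $\lambda_m\le1$. If $A_0+A_1g_\epsilon$ vanishes identically, letting $t\to-\infty$ gives $A_0=0$, and then $A_1=0$. Compactness yields $\lambda_m>0$.

For the probit link, let $T=s\sqrt m$, where $s\ge\max(1,2/b)$ will be chosen below. Write $N_\pm(A)$ for the average of $|A|$ over $\pm[T,2T]$, and put $N=N_++N_-$. Expansion in Legendre polynomials on either interval gives, for $\deg A\le m$,
\[
 |A(t)|\le C^m(1+|t|/T)^mN_\pm(A)\qquad(t\in\R).
\]
Also, $\E(1+|\xi|/T)^m\le\E e^{\sq[... wait]m|\xi|}$ is not needed in any sharper form than $\E(1+|\xi|/T)^m\le2e^{m/2}$. Hence, for an absolute constant $C_1$,
\[
 N(A)\le C_1^mN_\pm(A),\qquad\E|A(\xi)|\le C_1^mN(A).
\]
Let $G=A_0+A_1g_\epsilon$ and $\eta=e^{-b^2T^2/8}$. We have $g_\epsilon\le\eta$ on the negative interval and $1-g_\epsilon\le\eta$ on the positive one. Therefore
\[
 N(A_1)\le C_1^m\{N_-(A_0)+N_+(A_0+A_1)\}\le C_1^m\{N(G)+\eta N(A_1)\}.
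\]
Choose $s=s(B)$ so that $C_1^m\eta\le1/2$ for all $m\ge1$. Then
\[
 \E|A_1(\xi)|\le2C_1^{2m}N(G)\le2\sqrt{2\pi}\,C_1^{2m}e^{2s^2m}\,\E|G(\xi)|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:identity}]
If $2\le\gamma<144$, part (i) follows from the parametric bound $c/n$, obtained by comparing $\beta=0$ with $\beta=c'v/\sqrt n$ under a standard Gaussian design. So assume $\gamma\ge144$, and put
\[
 m=2+\lceil16\log n/\log\gamma\rceil,\qquad\epsilon=\tfrac12\min(1,B)\lambda_m.
\]

\proofstep{Matching moments.}
For $x\in\{-1,1\}$, consider the linear functional
\[
 A_0+A_1g_{\epsilon x}\longmapsto\E[A_1(\xi)\{g_0(\xi)-g_{\epsilon x}(\xi)\}],\qquad\deg A_0,\deg A_1\le m.
\]
By Lemma~\ref{lem:approx}, it is well defined. Its norm on this subspace of $L^1(N(0,1))$ is at most $\epsilon/\lambda_m\le1/2$. By the Hahn--Banach theorem, it is represented by a function $h_x$ with $|h_x|\le1/2$. Thus both
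\begin{equation}\label{eq:match}
 h_x\qquad\text{and}\qquad(1+h_x)g_{\epsilon x}-g_0
\end{equation}
are orthogonal to all polynomials of degree at most $m$ under $N(0,1)$.

\proofstep{The two priors.}
Let $V$ be uniform on the unit sphere of $\R^{p-1}$. Write $X=(X^{(1)},Z)$, with $X^{(1)}$ uniform on $\{-1,1\}$. Under hypothesis $0$, the vector $Z$ is standard Gaussian and independent of $X^{(1)}$, and $\beta=(0,bV)$. Under hypothesis $1$, given $X^{(1)}=x$, the vector $Z$ has density $1+h_x(V^\top z)$ relative to the standard Gaussian law, and $\beta=(\epsilon,bV)$.

Both models belong to $\mathcal I$ for every $V$. Indeed, $\|\beta\|\le B$, and $\Sigma=I$ because $m\ge2$. The density ratio is at most $3/2$, so for unit $u$,
\[
 \E e^{(u^\top X)^2/9}\le\tfrac32(7/9)^{-1/2}<2,\qquad\Var(\|X\|^2)\le3p\le p^{3/2}.
\]

\proofstep{Total variation.}
Let $\mu$ be the law under which $X^{(1)}$, $Y$ and $Z$ are independent, the first two are uniform, and $Z$ is standard Gaussian. One observation has $\mu$-density $f_j(x,y,V^\top z)\in[0,3]$ under hypothesis $j$. By \eqref{eq:match}, the Hermite expansion of $(f_1-f_0)(x,y,\cdot)$ has no terms of degree at most $m$.

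Change the observations from hypothesis $0$ to hypothesis $1$ one at a time. At each step, condition on the other $n-1$ observations. Let $V'$ be a draw from the resulting posterior of $V$, conditionally independent of $V$. Normalized Hermite polynomials satisfy $\E H_k(V^\top Z)H_l(V'^\top Z)=\mathbf 1\{k=l\}\langle V,V'\rangle^k$ for fixed unit $V,V'$. Thus the $L^2(\mu)$ distance between the two predictive densities has expected square at most $9\E|\langle V,V'\rangle|^m$. The step costs at most $\frac32(\E|\langle V,V'\rangle|^m)^{1/2}$ in total variation.

The joint law of $V$ and the other observations has density at most $3^n$ relative to a product law. Under that product law, $V$ is independent of $V'$. Concentration on the sphere therefore gives
\[
 \PP\bigl(|\langle V,V'\rangle|>\gamma^{-1/4}\bigr)\le2\cdot3^ne^{-(p-1)/(2\sqrt\gamma)}\le2\cdot3^ne^{-3n}\le2e^{-n}.
\]
Since $\gamma^{-m/4}\le n^{-4}$, the two mixtures are within $\frac32n(n^{-4}+2e^{-n})^{1/2}\le1/2$ in total variation for large $n$. Le Cam's bound gives $\Risk(\mathcal I)\ge c\lambda_m^2$. The probit estimate in Lemma~\ref{lem:approx} proves (i). If $p\ge n^{1+\eta}$, then $m\le3+16/\eta$, and the positivity of $\lambda_m$ proves (ii).
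\end{proof}

\section{Proofs for the Applications}

\begin{proof}[Proof of Theorem~\ref{thm:Z}]
Take $q=1$, $D=1$, $a=0$ and $\phi=v^\top\theta$. Condition (i) gives Assumption~\ref{ass}, and it makes $F$ holomorphic and bounded on the $r$-neighborhood of $\mathbb B$. Lemma~\ref{lem:path} applies with $M=I$. As in the proof of Theorem~\ref{thm:global}, the weights \eqref{eq:weights} give $\mathsf B\le Ce^{-cK}$. With $\varsigma=1$ and $J=2m$, we have $\mathsf V=4^K$, and Theorem~\ref{thm:generic} bounds the variance by $\{C(2+\gamma)\}^{3K}/n$. The same choice of $K$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ate}]
Use the estimator of Theorem~\ref{thm:global} with the target function
\[
 \phi(O,\theta)=YZ(1+e^{-X^\top\theta})-(1-Y)Z(1+e^{X^\top\theta}).
\]
Conditioning on $X$ gives $P\phi(\beta)=\E\{Z(1)-Z(0)\}$. By \eqref{eq:model}, $\|\phi(O,\theta)\|_{L^2}$ is bounded whenever $\|\Sigma^{1/2}\theta\|$ is bounded. This verifies Assumption~\ref{ass}. With Lemma~\ref{lem:path}, it also shows that $P\phi(\theta_P(z))$ is holomorphic and bounded by $C(\tau,B)$ on the $\delta_0$-neighborhood of $[0,1]$. Hence $\mathsf B\le Ce^{-cK}$, with no factor $\kappa$. The variance bound and the choice of $K$ are unchanged.
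\end{proof}

\end{document}
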